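\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algpseudocode,hyperref}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\va}{\mathsf{a}}
\newcommand{\vb}{\mathsf{b}}
\newcommand{\vc}{\mathsf{c}}
\newcommand{\W}[1]{\big\langle\!\big\langle #1\big\rangle\!\big\rangle}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]

\title{\bf Error Compensation Is Faster with Learned Shifts\\ than with Ideal Ones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gorbunov, Kovalev, Makarenko and Richt\'arik made error compensation converge linearly by shifting the local gradients. Their method {\tt EC-GDstar} subtracts the unknown gradients at the optimum, and its practical substitute {\tt EC-GD-DIANA} learns the shifts through a second compressor. We ask whether the first method really is the ideal that the second should aspire to. We keep the workers of both methods unchanged, let the server process their averaged messages in any way, and determine the resulting complexity up to constant factors. With the ideal shifts it is $\Theta(\kappa^{3/4}\delta^{-1}\log\frac1\varepsilon)$, where $\kappa$ is the condition number and $\delta$ is the contraction parameter. With shifts learned through a compressor of variance $\omega\ge1/\delta$ it is $\Theta((\omega+\kappa^{1/2}\omega^{1/3}\delta^{-2/3})\log\frac1\varepsilon)$. Thus learned shifts permit full acceleration and the ideal ones do not: the substitute wins by a factor of up to $\kappa^{1/4}$. Both upper bounds come from one server and one theorem, which also accelerates {\tt EC-LSVRG-DIANA}. Both lower bounds come from a variant of Nesterov's chain with monotone link forces. They hold for randomized zero-respecting servers and for arbitrary deterministic servers.
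\end{abstract}

\section{Introduction}\label{sec:intro}
A server and $n$ workers wish to solve
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\Big\{f(x)=\frac1n\sum_{i=1}^n f_i(x)\Big\},
\end{equation}
where only worker $i$ has access to $f_i$. We write $x^*$ for the solution. In one of our results the local losses are finite sums, $f_i=\frac1m\sum_{j=1}^m f_{ij}$. Workers communicate through a contractive compressor $\cC$ and an unbiased compressor $\cQ$, which satisfy, for all $p\in\R^d$,
\begin{equation}\label{eq:compressors}
\EE\|\cC(p)-p\|^2\le(1-\delta)\|p\|^2,\qquad \EE\cQ(p)=p,\qquad \EE\|\cQ(p)-p\|^2\le\omega\|p\|^2 .
\end{equation}
The compressors use fresh randomness in every round, which the workers may or may not share.

\textbf{Error compensation.} In round $k$, worker $i$ receives a point $x^k$, forms a vector $g_i^k$, and transmits $v_i^k$ while remembering the unsent part \cite{seide,stich}:
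\begin{equation}\label{eq:ec}
v_i^k=\cC(e_i^k+g_i^k),\qquad e_i^{k+1}=e_i^k+g_i^k-v_i^k,\qquad e_i^0=0 .
\end{equation}
Dropping the index $i$ denotes the average over the workers. The usual server sets $x^{k+1}=x^k-\gamma v^k$. Placing the constant stepsize $\gamma$ inside $\cC$ gives the same class of methods, because $p\mapsto\cC(\gamma p)/\gamma$ also satisfies \eqref{eq:compressors}.

\textbf{Ideal and learned shifts.} The local gradients need not vanish at $x^*$, so the choice $g_i^k=\nabla f_i(x^k)$ leaves a persistent error. Gorbunov et al.\ \cite{gorbunov} removed it in two ways:
\begin{align}
\text{\tt EC-GDstar}:&\quad g_i^k=\nabla f_i(x^k)-\nabla f_i(x^*),\label{eq:star}\\
\text{\tt EC-GD-DIANA}:&\quad g_i^k=\hat g_i^k-h_i^k+h^k,\qquad h_i^{k+1}=h_i^k+\alpha\cQ(\hat g_i^k-h_i^k).\label{eq:diana}
\end{align}
Here $\hat g_i^k=\nabla f_i(x^k)$, $0<\alpha\le\frac1{\omega+1}$, and the update of $h_i^k$ is that of {\tt DIANA} \cite{diana}. The method {\tt EC-LSVRG-DIANA} uses a loopless {\tt SVRG} estimator \cite{kovalev} as $\hat g_i^k$. The complexities of \eqref{eq:star} and \eqref{eq:diana} proved in \cite{gorbunov} are $\kappa/\delta$ and $\omega+\kappa/\delta$, times $\log\frac1\varepsilon$. This suggests that $\nabla f_i(x^*)$ is the best shift and that $\omega$ is the price of not knowing it. Later papers accordingly call this shift optimal \cite{shulgin} or ideal \cite{econtrol}.

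\textbf{The question.} That comparison is made under one particular server. We compare the messages themselves. By a \emph{server} we mean any rule that chooses $x^k$ from the averages $v^0,\dots,v^{k-1}$ and, in the case of \eqref{eq:diana}, $h^0,\dots,h^k$. This is the position of an optimizer that runs on top of a fixed compression and averaging layer. How fast is the best server with the workers \eqref{eq:star}, and how fast is it with the workers \eqref{eq:diana}?

\textbf{Earlier work.} The workers \eqref{eq:star} run plain error feedback on shifted losses with a common minimizer. The best complexity known to us in this setting is $\kappa/\delta$ \cite{beznosikov,gorbunov,econtrol}. For the usual server, Berg Thomsen et al.\ \cite{tight} obtained tight rates of this order. Gao et al.\ \cite{adef} observed that their accelerated analysis, applied to plain error feedback, produces a Bregman divergence between the query and $x^*$ that destroys acceleration, and they introduced moving shifts for this reason. This is the closest precursor of our result. It concerns a particular proof and gives no lower bound.

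Accelerated methods with contractive compression include {\tt ECLK} \cite{eclk}, Catalyst applied to {\tt EC-LSVRG} \cite{catalyst}, {\tt ADEF} \cite{adef} and {\tt NEOLITHIC} \cite{he}. All of them change the workers. If the workers may be redesigned freely, then $\sqrt\kappa/\delta$ is a lower bound \cite{he}, and it is attained up to logarithmic factors \cite{catalyst,he}.

\section{Summary of Contributions}\label{sec:contrib}
Table~\ref{tab:rates} compares our results with the earlier ones.

\begin{table}[t]
\caption{Communication rounds, without constants and the factor $\log\frac1\varepsilon$, for $\delta\le\frac12$ and $\omega\ge1/\delta$. Here $M=\omega+m$, and the prefix {\tt A} indicates the server of Algorithm~\ref{alg:server}. $^\dagger$Our specialization of the bounds in \cite[Section 1.1 and Lemma 3.5]{catalyst} to full gradients and the shift compressor $\cQ/(\omega+1)$, with the free parameter optimized. These two methods use their own workers.}
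\label{tab:rates}
\begin{center}\small\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|c|c|}\hline
\bf Shifts&\bf Method&\bf Source&\bf Rounds\\\hline
ideal&{\tt EC-GDstar}&\cite{gorbunov}&$\kappa/\delta$\\
&{\tt AEC-GDstar}&{\bf new}, Thm \ref{thm:up_star}&$\kappa^{3/4}/\delta$\\
&lower bound&{\bf new}, Thm \ref{thm:low_star}&$\kappa^{3/4}/\delta$\\\hline
learned&{\tt EC-GD-DIANA}&\cite{gorbunov}&$\omega+\kappa/\delta$\\
&{\tt ECLK}$^\dagger$&\cite{eclk}&$\omega+\sqrt\kappa\,\omega^{1/2}\delta^{-1}$\\
&{\tt EC-LSVRG} + Catalyst$^\dagger$&\cite{catalyst}&$(\omega+\sqrt\kappa\,\omega^{1/2}\delta^{-1/2})\times\text{logarithms}$\\
&{\tt AEC-GD-DIANA}&{\bf new}, Thm \ref{thm:up_diana}&$\omega+\sqrt\kappa\,\omega^{1/3}\delta^{-2/3}$\\
&lower bound&{\bf new}, Thm \ref{thm:low_diana}&$\omega+\sqrt\kappa\,\omega^{1/3}\delta^{-2/3}$\\\hline
learned,&{\tt EC-LSVRG-DIANA}&\cite{gorbunov}&$M+\kappa/\delta$\\
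finite sums&{\tt AEC-LSVRG-DIANA}&{\bf new}, Thm \ref{thm:up_lsvrg}&$M+\sqrt\kappa\,\big(M^{1/3}\delta^{-2/3}+\sqrt{M/n}\big)$\\\hline
\end{tabular}
\end{center}
\end{table}

\textbf{$\diamond$ The exponent for ideal shifts is $3/4$.} A suitable server improves the complexity of the workers \eqref{eq:star} from $\kappa/\delta$ to $\kappa^{3/4}/\delta$, and no server does better. The same statement holds for plain error feedback under the interpolation condition $\nabla f_i(x^*)=0$.

\textbf{$\diamond$ A cube-root law for learned shifts.} For the workers \eqref{eq:diana} with $\omega\ge1/\delta$, the optimal complexity is $\omega+\sqrt\kappa\,\omega^{1/3}\delta^{-2/3}$. Its second term improves on the Catalyst bound by $(\omega\delta)^{1/6}$ and removes the extra logarithms. The lower bound covers every admissible $\alpha$. When $\omega=\cO(1/\delta)$, as for TopK and RandK of equal sparsity, the upper bound becomes $\cO(\frac{\sqrt\kappa}\delta\log\frac1\varepsilon)$.

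\textbf{$\diamond$ Learning beats knowing.} Let $K_*=\kappa^{3/4}/\delta$. The complexity with learned shifts equals $\omega+\omega^{1/3}K_*^{2/3}$. Hence they are better than the ideal shifts precisely when $\omega\ll K_*$. The gain reaches $\kappa^{1/4}$ at $\omega=1/\delta$, where the second message only doubles the traffic of the sparsifiers above.

\textbf{$\diamond$ One server and one theorem.} All upper bounds follow from Theorem~\ref{thm:main}. As in \cite{gorbunov}, it rests on a parametric assumption that is then verified method by method.

\section{Main Result}\label{sec:main}
Let $D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$ and $R_0=\|x^0-x^*\|$.

\begin{assumption}\label{ass:f}
Each $f_i$ is convex and $L$-smooth. The function $f$ is $\mu$-strongly quasi-convex with $\mu>0$, that is, $D_f(x^*,x)\ge\frac\mu2\|x-x^*\|^2$ for all $x$. We put $\kappa=L/\mu$.
\end{assumption}

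Our server is Algorithm~\ref{alg:server}. It repeats each query for a \emph{block} of $B$ rounds. Superscripts count rounds and the subscript $t$ counts blocks. The outer recursion uses the negative momentum of Katyusha \cite{katyusha,kovalev}, which was combined with error compensation in \cite{eclk}. Its anchor, however, is not a snapshot at which a gradient is computed. It is an average of past queries that forgets at the same speed as the shifts. Several rounds per query are also used in \cite{he}, where the workers spend them on retransmitting a residual. Our workers are unaware of the blocks.

\begin{algorithm}[h]
\caption{Accelerated server}\label{alg:server}
\begin{algorithmic}[1]
\Require $x^0\in\R^d$, block length $B$, averaging rate $\rho\in(0,1]$
\State $\theta=\min\{\frac\rho4,\frac1{6\sqrt\kappa}\}$,\quad $\eta=\frac1{8L\theta}$,\quad $y_0=z_0=\bar x_0=x^0$
\For{$t=0,1,\dots$}
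\State $x_t=\theta z_t+\frac\rho4\bar x_t+(1-\theta-\frac\rho4)y_t$
\State Query $x^k=x_t$ for $k=tB,\dots,(t+1)B-1$, and let $\hat v_t$ be the mean of these $B$ vectors $v^k$
\State $y_{t+1}=x_t-\frac1L\hat v_t$
\State $z_{t+1}=(1-\frac\theta2)(z_t-\eta\hat v_t)+\frac\theta2x_t$
\State $\bar x_{t+1}=(1-\rho)\bar x_t+\rho x_t$
\EndFor
\end{algorithmic}
\end{algorithm}

Unrolling the last line gives $\bar x_t=\sum_sc_{ts}x_s$ with deterministic convex weights $c_{ts}$. For any sequence $a_t$ we likewise put $\bar a_t=\sum_sc_{ts}a_s$, so that $\bar a_0=a_0$ and $\bar a_{t+1}=(1-\rho)\bar a_t+\rho a_t$. For a horizon $T\ge1$ define
\[
D_t^*=D_f(x^*,x_t),\qquad D_t=\sum_sc_{ts}D_f(x_s,x_t),\qquad \W{X_t}=\sum_{t=0}^{T-1}\Big(1-\frac\theta2\Big)^{-(t+1)}\EE X_t .
\]

\begin{assumption}\label{ass:key}
Given everything that precedes round $k$, the vector $g^k$ has mean $\nabla f(x^k)$. There are constants $A_*,A,A',F\ge0$ and random variables $S_t,V_t\ge0$ such that, for every round $k$ of block $t$,
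\[
\frac1n\sum_{i=1}^n\EE\|g_i^k\|^2\le\EE S_t,\qquad \EE\|g^k-\nabla f(x^k)\|^2\le\EE V_t,
\]
and, for every $T$,
\[
\W{S_t}\le\W{\|\nabla f(x_t)\|^2+A_*D_t^*+AD_t}+F,\qquad \W{V_t}\le A'\W{D_t}.
\]
\end{assumption}

The parameter $A_*$ measures the part of the workers' vectors that depends on the distance to the solution. The parameters $A$ and $A'$ measure the parts that depend on the distance to recent queries, and $F$ accounts for the initial shifts.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:f} and \ref{ass:key} hold, and suppose that
\begin{equation}\label{eq:conditions}
B\ge\frac{12}\delta,\qquad \frac{18A_*}{L\delta^2B^2}\le\frac\theta2,\qquad \frac{18A}{L\delta^2B^2}+\frac{2A'}{LB}\le\frac\rho4 .
\end{equation}
Then after $BT$ rounds Algorithm~\ref{alg:server} satisfies
\[
\EE[f(y_T)-f(x^*)]\le2\Big(1-\frac\theta2\Big)^T\Big(LR_0^2+\frac F{8L}\Big).
\]
\end{theorem}

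Both exponents can be read from \eqref{eq:conditions}. Ideal shifts have $A_*=2L$, so they need $(\delta B)^2\gtrsim\sqrt\kappa$. Learned shifts have $A_*=0$, $A=\cO(L)$ and $\rho\approx\min\{1,\alpha B\}$, so they need $B\gtrsim1/\delta$ and $B^3\gtrsim1/(\alpha\delta^2)$, whatever the value of $\kappa$. Appendix~\ref{sec:special} gives the details.

\section{Lower Bounds}\label{sec:lower}
In this section $x^0=0$, $h_i^0=0$, and $x^K$ is the output after $K$ rounds. Following \cite{carmon}, a server is \emph{zero-respecting} if each nonzero coordinate of $x^k$ is nonzero in some average received earlier. It may be randomized. This class contains every server whose queries are linear combinations of the averages, including Algorithm~\ref{alg:server}. By an \emph{instance} we mean $n=5$ convex $L$-smooth functions with a $\mu$-strongly convex average, together with compressors satisfying \eqref{eq:compressors}. The letter $c$ denotes an absolute constant.

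\begin{theorem}[Ideal shifts]\label{thm:low_star}
For all $\kappa\ge30$, $\delta\in(0,\frac12]$ and $K\ge1$ there is an instance on which every zero-respecting server with the workers \eqref{eq:star} has
\[
\EE\|x^K-x^*\|^2\ge\frac{R_0^2}2\exp\Big(-\frac{c\,\delta K}{\kappa^{3/4}}\Big).
\]
\end{theorem}

\begin{theorem}[Learned shifts]\label{thm:low_diana}
For all $\kappa\ge30$, $\delta\in(0,\frac12]$, $\omega\ge1/\delta$, $\alpha\in(0,\frac1{\omega+1}]$ and $K\ge1$ there is an instance with $\frac1n\sum_i\|\nabla f_i(x^0)\|^2\le2\omega^2L^2R_0^2$ on which every zero-respecting server with the workers \eqref{eq:diana} has
\[
\EE\|x^K-x^*\|^2\ge\frac{R_0^2}2\exp\Big(-\frac{cK}{\omega+\sqrt\kappa\,\omega^{1/3}\delta^{-2/3}}\Big).
\]
\end{theorem}

Both theorems hold whether the workers draw their compressors independently or share the draws. In the second case, cloning the workers extends them to every $n$ divisible by five, and the restriction on the server can be removed.

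\begin{theorem}[Arbitrary deterministic servers]\label{thm:rotation}
Suppose that the workers share the draws of $\cQ$, if it is used, and that $d$ is large enough in terms of $\kappa$ and $K$. Then for every deterministic server there is an instance on which the bound of Theorem~\ref{thm:low_star}, respectively Theorem~\ref{thm:low_diana}, holds.
\end{theorem}

Since $f(x)-f(x^*)\ge\frac\mu2\|x-x^*\|^2$, these bounds match Theorems~\ref{thm:up_star} and \ref{thm:up_diana} up to constant factors once $\varepsilon/(\mu R_0^2)$ is below $1/\kappa$, respectively $1/(\kappa\omega)$.

\textbf{Idea of the proofs.} On Nesterov's chain \cite{nesterov}, the server must discover about $\sqrt\kappa$ new coordinates to halve the error. The lower bounds of \cite{he} withhold each new coordinate at random. A contractive compressor can also withhold it for as long as it is smaller than the rest of the error buffer. With ideal shifts, the unexplored part of the chain keeps the buffer $\kappa^{1/4}/\delta$ times larger than the next force. With learned shifts the buffer could be small, so we constrain the forces along the chain to be monotone. To pull on a new link, the server must then pull on all recently discovered links, which the shifts have not yet learned. The compressor $\cQ$ converts this discrepancy into noise in the shifts, and the noise fills the buffer.

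\textbf{Scope.} The lower bounds are worst-case statements over the classes \eqref{eq:compressors}, in high dimension, and we do not claim them for TopK or RandK. They use the facts that the server sees only averages and that the workers insert a gradient in every round. For many workers with independent $\cQ$, the second channel becomes useful by itself \cite{he2}, and we do not determine the optimal dependence on $n$. Nor do we claim that the finite-sum bound is tight. The constants are not optimized, and we report no experiments.

\appendix
\section{Basic Inequalities}
For vectors $a,b$, a number $\beta>0$, and an integer $N\ge0$,
\begin{gather}
\|a+b\|^2\le(1+\beta)\|a\|^2+(1+1/\beta)\|b\|^2,\label{eq:young}\\
1-(1-p)^N\ge\tfrac12\min\{1,pN\}\quad(0\le p\le1),\label{eq:geom}\\
1-p\ge4^{-p}\quad(0\le p\le\tfrac12).\label{eq:four}
\end{gather}
Every convex $L$-smooth function $\varphi$ satisfies \cite{nesterov}
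\begin{equation}\label{eq:coco}
\|\nabla\varphi(x)-\nabla\varphi(y)\|^2\le2LD_\varphi(x,y).
\end{equation}
Since $\theta\le\min\{\frac16,\frac\rho4\}$, the first weight in $\W{\cdot}$ and the ratio of consecutive weights both equal
\begin{equation}\label{eq:weights}
(1-\theta/2)^{-1}\le\min\{12/11,\ 1+\rho/4\}.
\end{equation}

\section{Proofs for Section~\ref{sec:main}}
Let $\EE_t$ denote expectation given everything before block $t$. Put $\nabla_t=\nabla f(x_t)$ and $\hat e_t=e^{tB}/B$, and let $\xi_t$ be the mean of $g^k-\nabla_t$ over block $t$. Summing \eqref{eq:ec} over the block gives
\begin{equation}\label{eq:block}
\hat v_t=\nabla_t+\xi_t+\hat e_t-\hat e_{t+1}.
\end{equation}
As $\xi_t$ is an average of martingale differences, $\EE_t\xi_t=0$ and $\EE\|\xi_t\|^2\le\EE V_t/B$. Let $N_t=\|\xi_t\|^2+\|\hat e_t\|^2+\|\hat e_{t+1}\|^2$.

\subsection{A lemma}
We use the perturbed iterate $\tilde z_t=z_t-\eta\hat e_t$, following \cite{stich,eclk,adef}. Define $\phi_t=f(x_t)-f(x^*)$, $Y_t=f(y_t)-f(x^*)$, and
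\[
Z_t=\frac{\theta\,\|\tilde z_t-x^*\|^2}{2\eta(1-\theta/2)},\qquad
\Phi_t=aY_t+b\bar\phi_t+Z_t,\qquad a=1-\frac\rho4-\frac\theta2,\qquad b=\frac{1-a}\rho .
\]
Note that $\frac12\le a\le1$ and $0<b\le\frac38$.

\begin{lemma}[Compare Theorem 4.2 of \cite{adef}]\label{lem:descent}
For all $t\ge0$,
\[
\EE_t\Phi_{t+1}\le\Big(1-\frac\theta2\Big)\Phi_t-\Big(\frac{\|\nabla_t\|^2}{8L}+\frac\theta2D_t^*+\frac\rho4D_t\Big)+\frac2L\EE_tN_t .
\]
\end{lemma}
\begin{proof}
By \eqref{eq:block},
\[
\tilde z_{t+1}=(1-\tfrac\theta2)\big(\tilde z_t-\eta(\nabla_t+\xi_t)\big)+\tfrac\theta2(x_t-\eta\hat e_{t+1}).
\]
Convexity of the squared norm, \eqref{eq:young} and $\frac{\theta/2}{1-\theta/2}\le\theta$ give
\[
\EE_tZ_{t+1}\le(1-\tfrac\theta2)Z_t-\theta\langle\nabla_t,\tilde z_t-x^*\rangle+\frac{\theta\eta}2\big(\|\nabla_t\|^2+\EE_t\|\xi_t\|^2\big)+\frac{\theta^2}\eta\|x_t-x^*\|^2+\theta^2\eta\,\EE_t\|\hat e_{t+1}\|^2 .
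\]
We have $\theta\eta=\frac1{8L}$ and $\theta^2/\eta=8L\theta^3\le\mu\theta/4$. Also, $\theta\langle\nabla_t,z_t-\tilde z_t\rangle\le\frac1{16L}(\|\nabla_t\|^2+\|\hat e_t\|^2)$. With Assumption~\ref{ass:f} this yields
\begin{equation}\label{eq:Z}
\EE_tZ_{t+1}\le(1-\tfrac\theta2)Z_t-\theta\langle\nabla_t,z_t-x^*\rangle+\frac{\|\nabla_t\|^2}{8L}+\frac\theta2D_t^*+\frac{\EE_tN_t}{16L}.
\end{equation}
Next, smoothness gives $Y_{t+1}\le\phi_t-\frac1{2L}\|\nabla_t\|^2+\frac1{2L}\|\hat v_t-\nabla_t\|^2$. Since $a+b\rho=1$,
\begin{equation}\label{eq:Y}
aY_{t+1}+b\bar\phi_{t+1}\le\phi_t+b(1-\rho)\bar\phi_t-\frac{\|\nabla_t\|^2}{4L}+\frac{3N_t}{2L}.
\end{equation}
Finally, we have
\begin{gather*}
\langle\nabla_t,z_t-x_t\rangle=\langle\nabla_t,z_t-x^*\rangle-\phi_t-D_t^*,\\
\langle\nabla_t,\bar x_t-x_t\rangle=\bar\phi_t-\phi_t-D_t,\qquad
\langle\nabla_t,y_t-x_t\rangle\le Y_t-\phi_t .
\end{gather*}
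With the weights $\theta$, $\frac\rho4$ and $1-\theta-\frac\rho4$, the left-hand sides sum to zero. Hence
\begin{equation}\label{eq:coupling}
\phi_t\le\theta\langle\nabla_t,z_t-x^*\rangle+\tfrac\rho4\bar\phi_t+(1-\theta-\tfrac\rho4)Y_t-\theta D_t^*-\tfrac\rho4D_t .
\end{equation}
Add \eqref{eq:Z}, \eqref{eq:Y} and \eqref{eq:coupling}. The coefficient of $Y_t$ is $a-\frac\theta2\le(1-\frac\theta2)a$, and that of $\bar\phi_t$ is $b-\frac\theta2\le(1-\frac\theta2)b$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
By \eqref{eq:compressors} and \eqref{eq:young} with $\beta=\delta/2$,
\[
\EE\|e_i^{k+1}\|^2\le(1-\tfrac\delta2)\EE\|e_i^k\|^2+\tfrac2\delta\EE\|g_i^k\|^2 .
\]
Let $\cE_t=\frac1n\sum_i\|e_i^{tB}\|^2$. Unrolling over one block and using $B\ge12/\delta$ gives $\EE\cE_{t+1}\le e^{-6}\EE\cE_t+4\delta^{-2}\EE S_t$. Since $\cE_0=0$, \eqref{eq:weights} gives $\W{\cE_t}\le\frac{12}{11}\W{\cE_{t+1}}$. Therefore
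\[
\W{\cE_t+\cE_{t+1}}\le\frac{23}{11}\cdot\frac{4\delta^{-2}}{1-\frac{12}{11}e^{-6}}\W{S_t}\le\frac9{\delta^2}\W{S_t}.
\]
Now $\|\hat e_t\|^2\le\cE_t/B^2$, so Assumption~\ref{ass:key} and \eqref{eq:conditions} imply
\[
\frac2L\W{N_t}\le\frac{18}{L\delta^2B^2}\W{S_t}+\frac2{LB}\W{V_t}\le\W{\tfrac1{8L}\|\nabla_t\|^2+\tfrac\theta2D_t^*+\tfrac\rho4D_t}+\frac F{8L}.
\]
Summing Lemma~\ref{lem:descent} with the weights of $\W{\cdot}$, we obtain $(1-\frac\theta2)^{-T}\EE\Phi_T\le\Phi_0+\frac F{8L}$. It remains to note that $\Phi_T\ge Y_T/2$ and $\Phi_0\le\frac{11}{16}LR_0^2+\frac4{33}\mu R_0^2\le LR_0^2$.\qed

\section{Special Cases}\label{sec:special}
Assumption~\ref{ass:f} is in force throughout this section.

\subsection{{\tt AEC-GDstar}}
\begin{theorem}\label{thm:up_star}
Run Algorithm~\ref{alg:server} with the workers \eqref{eq:star}, $\rho=1$ and $B=\lceil21\kappa^{1/4}/\delta\rceil$. Then $\EE[f(y_T)-f(x^*)]\le\varepsilon$ after
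\[
\cO\Big(\frac{\kappa^{3/4}}\delta\log\Big(2+\frac{LR_0^2}\varepsilon\Big)\Big)\quad\text{rounds.}
\]
\end{theorem}
\begin{proof}
Here $g^k=\nabla f(x^k)$, and \eqref{eq:coco} gives $\frac1n\sum_i\|g_i^k\|^2\le2LD_t^*$. So Assumption~\ref{ass:key} holds with $A_*=2L$ and $A=A'=F=0$. Since $\theta=1/(6\sqrt\kappa)$, condition \eqref{eq:conditions} follows from $\delta^2B^2\ge432\sqrt\kappa$. Apply Theorem~\ref{thm:main} and note that $B/\theta=\cO(\kappa^{3/4}/\delta)$.
\end{proof}

\subsection{{\tt AEC-GD-DIANA} and {\tt AEC-LSVRG-DIANA}}
The workers of {\tt EC-LSVRG-DIANA} \cite{gorbunov} use \eqref{eq:diana} with
\[
\hat g_i^k=\nabla f_{il}(x^k)-\nabla f_{il}(w_i^k)+\nabla f_i(w_i^k),
\]
where each worker draws $l$ uniformly and independently of everything else. The reference point $w_i^{k+1}$ equals $x^k$ with probability $p$ and $w_i^k$ otherwise. For these workers we assume that all $f_{ij}$ are convex and $L$-smooth, and we take $p=\alpha$ and $w_i^0=x^0$. For both methods put
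\[
\rho=1-(1-\alpha)^B,\qquad \sigma_0^2=\frac1n\sum_{i=1}^n\|h_i^0-\nabla f_i(x^0)\|^2 .
\]
The queries depend on the past noise in the shifts. The next lemma handles this dependence.

\begin{lemma}\label{lem:track}
Let $a$ be a map into a Euclidean space with $\|a(x)-a(y)\|^2\le2LD_f(x,y)$, and put $a_t=a(x_t)$. Let $u_t$ and $s_t\ge0$ be determined before block $t$, with
\[
\EE_tu_{t+1}=(1-\rho)u_t+\rho a_t,\qquad \EE_t\|u_{t+1}-a_t\|^2\le(1-\rho)\|u_t-a_t\|^2+\rho s_t .
\]
Then $\W{\|u_t-a_t\|^2}\le51L\W{D_t}+8\W{s_t}+\frac8\rho\|u_0-a_0\|^2$.
\end{lemma}
\begin{proof}
Let $X_t=\|u_t-\bar a_t\|^2$. Jensen's inequality gives $\|\bar a_t-a_t\|^2\le2LD_t$, so by \eqref{eq:young},
\begin{equation}\label{eq:track}
\|u_t-a_t\|^2\le\tfrac32X_t+6LD_t .
\end{equation}
The conditional mean of $u_{t+1}-\bar a_{t+1}$ is $(1-\rho)(u_t-\bar a_t)$. Its conditional variance is at most $\rho(1-\rho)\|u_t-a_t\|^2+\rho s_t$. Hence $\EE_tX_{t+1}\le(1-\frac\rho2)X_t+\rho(6LD_t+s_t)$. By \eqref{eq:weights},
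\[
\W{X_t}\le\tfrac54X_0+(1-\tfrac\rho4)\W{X_t}+\tfrac54\rho\W{6LD_t+s_t}.
\]
Thus $\W{X_t}\le\frac5\rho X_0+\W{30LD_t+5s_t}$. Insert this into \eqref{eq:track}.
\end{proof}

\begin{lemma}\label{lem:params}
Assumption~\ref{ass:key} holds with $A_*=0$ and $F=8\sigma_0^2/\rho$. One can take $(A,A')=(51L,0)$ for {\tt EC-GD-DIANA} and $(A,A')=(510L,51L/n)$ for {\tt EC-LSVRG-DIANA}.
\end{lemma}
\begin{proof}
The shifts cancel in the average, so $g^k$ is unbiased. For $k=tB+l$ with $0\le l\le B$, let
\[
\sigma_1^2(t,l)=\frac1n\sum_i\|h_i^k-\nabla f_i(x_t)\|^2,\qquad
\sigma_2^2(t,l)=\frac1{nm}\sum_{i,j}\|\nabla f_{ij}(w_i^k)-\nabla f_{ij}(x_t)\|^2,
\]
with $\sigma_2\equiv0$ for full gradients. Fix $l<B$ and condition on everything before round $k$. The average variance of the $\hat g_i^k$ is at most $\sigma_2^2(t,l)$. Expanding the square in \eqref{eq:diana} and using $\alpha^2(\omega+1)\le\alpha$ gives
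\[
\EE\sigma_1^2(t,l+1)\le(1-\alpha)\sigma_1^2(t,l)+\alpha\sigma_2^2(t,l),\qquad
\EE\sigma_2^2(t,l+1)=(1-\alpha)\sigma_2^2(t,l).
\]
In particular, $\sigma_2^2$ and $\sigma_1^2+\sigma_2^2$ are supermartingales within a block. The conditional mean of $g_i^k$ is $\nabla f(x_t)$ plus the deviation of $\nabla f_i(x_t)-h_i^k$ from its average over $i$. Therefore
\[
\frac1n\sum_i\EE\|g_i^k\|^2\le\|\nabla f(x_t)\|^2+\sigma_1^2(t,l)+\sigma_2^2(t,l).
\]
So we may take $S_t=\|\nabla f(x_t)\|^2+\sigma_1^2(t,0)+\sigma_2^2(t,0)$ and, by independence of the sampled indices, $V_t=\sigma_2^2(t,0)/n$.

We now apply Lemma~\ref{lem:track} twice, with mean-square norms. Its hypotheses follow from \eqref{eq:coco}, from unbiasedness, and from the two recursions above iterated $B$ times. For $u_t=(\nabla f_{ij}(w_i^{tB}))_{i,j}$, $a=(\nabla f_{ij})_{i,j}$ and $s_t=0$, it gives $\W{\sigma_2^2(t,0)}\le51L\W{D_t}$. For $u_t=(h_i^{tB})_i$, $a=(\nabla f_i)_i$ and $s_t=\sigma_2^2(t,0)$, it gives
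\[
\W{\sigma_1^2(t,0)}\le51L\W{D_t}+8\W{\sigma_2^2(t,0)}+8\sigma_0^2/\rho .
\]
Adding these bounds proves the claim.
\end{proof}

Let $\ell_\varepsilon=\log\big(2+(LR_0^2+\frac{\sigma_0^2}{\alpha L})/\varepsilon\big)$.

\begin{theorem}\label{thm:up_diana}
Run Algorithm~\ref{alg:server} with the workers of {\tt EC-GD-DIANA}, $\alpha=\frac1{\omega+1}$ and $B=\lceil\max\{86/\delta,\ 20(\alpha\delta^2)^{-1/3}\}\rceil$. Then $\EE[f(y_T)-f(x^*)]\le\varepsilon$ after
\[
\cO\Big(\Big(\omega+\frac{\sqrt\kappa}\delta+\frac{\sqrt\kappa\,\omega^{1/3}}{\delta^{2/3}}\Big)\ell_\varepsilon\Big)\quad\text{rounds.}
\]
\end{theorem}

\begin{theorem}\label{thm:up_lsvrg}
Let $M=\omega+m$. Run Algorithm~\ref{alg:server} with the workers of {\tt EC-LSVRG-DIANA}, $\alpha=p=1/M$ and $B=\lceil1632\max\{1/\delta,\ (M/\delta^2)^{1/3},\ \sqrt{M/n}\}\rceil$. Then $\EE[f(y_T)-f(x^*)]\le\varepsilon$ after
\[
\cO\Big(\Big(M+\frac{\sqrt\kappa}\delta+\frac{\sqrt\kappa\,M^{1/3}}{\delta^{2/3}}+\sqrt{\frac{\kappa M}n}\Big)\ell_\varepsilon\Big)\quad\text{rounds.}
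\]
After initialization, a round costs each worker $\cO(1)$ component gradients in expectation.
\end{theorem}

\begin{proof}[Proof of Theorems~\ref{thm:up_diana} and \ref{thm:up_lsvrg}]
By \eqref{eq:geom}, $\rho\ge\frac12\min\{1,\alpha B\}$. The first choice of $B$ gives $918/(\delta B)^2\le\frac18\min\{1,\alpha B\}$. The second makes each of $9180/(\delta B)^2$ and $102/(nB)$ at most $\frac1{16}\min\{1,\alpha B\}$. By Lemma~\ref{lem:params}, condition \eqref{eq:conditions} holds in both cases. Apply Theorem~\ref{thm:main}, using $\rho\ge\alpha$ and $B/\theta\le8/\alpha+8\sqrt\kappa B$. The last claim follows from $pm\le1$.
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}
\subsection{The instance}
\textbf{Parameters.} Let $\mu_0=\frac{15}{2\kappa}\le\frac14$, and let $q\in(0,1)$ solve $(1-q)^2=\mu_0q$. Then
\begin{equation}\label{eq:q}
1-q\le\ln\frac1q\le\frac{1-q}{\sqrt q}=\sqrt{\mu_0}\le\min\Big\{\frac12,\frac3{\sqrt\kappa}\Big\}.
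\end{equation}
Choose $J$ with $q^{2(J-K-1)}\le\frac12$, and orthonormal vectors $\va_1,\dots,\va_J$, $\vb_1,\dots,\vb_J$, $\vc_0,\dots,\vc_K$ in $\R^d$. Until Section~\ref{sec:rotation} these are coordinate vectors. We write $x[\va_j]=\langle x,\va_j\rangle$ and $x[\va]=(x[\va_j])_{j=1}^J$, and similarly for $\vb$ and $\vc$. Put $\zeta=0$ for ideal shifts and $\zeta=4\omega$ for learned shifts.

\textbf{Functions.} Let $\pi_j^*=(1-q)q^{j-1}$ and
\[
P=\{\pi\in\R^J:\ \pi_1\ge\dots\ge\pi_J\ge0,\ \ \pi_j\le\pi_j^*\ \text{for all }j\},\qquad
\Psi(s)=\max_{\pi\in P}\big\{\langle\pi,s\rangle-\tfrac12\|\pi\|^2\big\}.
\]
The function $\Psi$ is convex and $1$-smooth, and $\nabla\Psi$ is the projection onto $P$. Replacing the last entries of a point of $P$ by zeros keeps it in $P$. By uniqueness of the projection,
\begin{equation}\label{eq:chain}
s_j=0\ \text{for all }j>r\quad\Longrightarrow\quad(\nabla\Psi(s))_j=0\ \text{for all }j>r .
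\end{equation}
Let $\ell(x)\in\R^J$ have entries $x[\va_{j-1}]-x[\va_j]$, with the convention $x[\va_0]=1$. Take the signs $(s_1,\dots,s_4)=(1,1,-1,-1)$ and $(\chi_1,\dots,\chi_4)=(1,-1,1,-1)$, and define
\begin{align*}
f_i(x)&=\Psi\big(\ell(x)+s_ix[\vb]\big)+\frac{\mu_0}2\|x[\va]\|^2+\frac{1-q}2x[\va_J]^2+\chi_i\zeta\,x[\vc_0],\qquad i\le4,\\
f_5(x)&=2\mu_0\big(\|x\|^2-\|x[\va]\|^2\big).
\end{align*}
The linear part of the argument of $\Psi$ has squared norm at most $5$, so every $f_i$ is convex and $6$-smooth. Their average is $\frac45\mu_0$-strongly convex. Thus $L=6$ and $\mu=\frac45\mu_0$ have ratio $\kappa$. For $i\le4$ and $\pi=\nabla\Psi(\ell(x)+s_ix[\vb])$,
\begin{equation}\label{eq:grad}
\nabla f_i(x)[\va_j]=\pi_{j+1}-\pi_j+\mu_0x[\va_j],\qquad \nabla f_i(x)[\vb]=s_i\pi,\qquad \nabla f_i(x)[\vc_0]=\chi_i\zeta,
\end{equation}
where $\pi_{J+1}$ stands for $(1-q)x[\va_J]$. All other components are zero. At the point $\sum_jq^j\va_j$ we have $\pi=\pi^*$, the $\va$-components vanish, and the others cancel in the average. So this point is $x^*$. For learned shifts, $\|\nabla f_i(0)\|^2\le\zeta^2+2(\pi_1^*)^2\le17\omega^2\le2\omega^2L^2R_0^2$, because $R_0\ge q\ge\frac12$.

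\textbf{The compressor $\cC$.} Let $\lambda=2\delta$. Given $p$, first erase the last nonzero entry of $p[\va]$ if its square is at most $\|p[\vb]\|^2+\|p[\vc]\|^2$. Then multiply the $\va$-part by a Bernoulli($\lambda$) variable, the \emph{$\cC$-coin}, and multiply the part orthogonal to the $\va_j$ by $\lambda$. The erased entry carries at most half of $\|p\|^2$. The expected squared norm of the residual of everything else shrinks by a factor of at least $1-\lambda$. Hence $\EE\|\cC(p)-p\|^2\le(1-\lambda/2)\|p\|^2$, as required.

\textbf{The compressor $\cQ$.} Given $p$, multiply the $\va$-part by $\omega+1$ times a Bernoulli($\frac1{\omega+1}$) variable, the \emph{$\cQ$-coin}, and keep the rest. If $|p[\vc_0]|=\zeta(1-\alpha)^k$ for some $k\in\{0,\dots,K-1\}$, also add
\[
\xi\,\mathrm{sign}(p[\vc_0])\sqrt\omega\,\|p[\vb]\|\,\vc_{k+1},
\]
where $\xi$ is an independent uniform sign. This map is unbiased, and its variance is at most $\omega\|p[\va]\|^2+\omega\|p[\vb]\|^2$.

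\subsection{Hidden directions}
Define a counter by $r^0=0$ and the following rule. Worker $i\le4$ \emph{leaks} in round $k$ if $v_i^k[\va_{r^k+1}]\ne0$. Put $r^{k+1}=r^k+1$ if in round $k$ one of these four workers leaks or has its $\cQ$-coin equal to $1$. Otherwise put $r^{k+1}=r^k$. A \emph{phase} is a maximal set of rounds with the same counter value.

Round $l$ is \emph{silent} if the workers' signs $\xi$ in that round satisfy $\xi_1=\xi_2$ and $\xi_3=\xi_4$. This has probability at least $\frac14$, independently of the past. For ideal shifts there are no $\cQ$-coins, and we call all rounds silent. The set $\cH^k$ of \emph{hidden directions} consists of
\[
\va_j\ \ (j>r^k),\qquad \vb_j\ \ (j>r^k+1),\qquad \vc_0,\qquad \vc_{l+1}\ \ (l<K\text{ silent}).
\]
It shrinks as $k$ grows. Let $p_i^k=e_i^k+g_i^k$ and $\pi_i^k=\nabla\Psi(\ell(x^k)+s_ix^k[\vb])$. Since $\cC$ is linear on the $\vb$- and $\vc$-parts,
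\begin{equation}\label{eq:filter}
p_i^k=\sum_{l\le k}(1-\lambda)^{k-l}g_i^l\qquad\text{on these parts.}
\end{equation}

\begin{lemma}\label{lem:hidden}
Let $k<K$ and suppose that $x^l\perp\cH^l$ for all $l\le k$. Then $v^k$ and $h^{k+1}$ are orthogonal to $\cH^{k+1}$. If worker $i$ leaks in round $k$, then its $\cC$-coin equals $1$ and
\begin{equation}\label{eq:leak}
\sum_{l\le k:\ r^l=r^k}\pi^l_{i,r^k+1}>\max\big\{\|p_i^k[\vb]\|,\ \|p_i^k[\vc]\|\big\}.
\end{equation}
\end{lemma}
\begin{proof}
Let $l\le k$. By \eqref{eq:chain}, $\pi^l_{i,j}=0$ for $j>r^l+1$. Also, $\nabla f_5(x^l)$ is orthogonal to $\cH^l$ and to all $\va_j$.

\emph{The directions $\va_j$.} By \eqref{eq:grad}, for $i\le4$ the entry $\nabla f_i(x^l)[\va_j]$ equals $-\pi^l_{i,j}$ if $j=r^l+1$, and zero if $j$ is larger. The ideal shifts have no $\va$-part. The $\va$-part of a learned shift changes only in rounds that raise the counter, so $h_i^l[\va_j]=0$ for $j>r^l$ and $l\le k+1$. Since $\cC$ creates no new nonzero entries, $p_i^k[\va_j]=0$ for $j>r^k+1$, and $p_5^k[\va_{r^k+1}]=0$. By the definition of the counter, $v^k[\va_j]=0$ for $j>r^{k+1}$. No leak has occurred earlier in the current phase, so $|p_i^k[\va_{r^k+1}]|$ is the left-hand side of \eqref{eq:leak}. The definition of $\cC$ now gives the second claim.

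\emph{The directions $\vb_j$ with $j>r^k+1$.} For learned shifts, all vectors computed so far vanish in these directions. For ideal shifts, $g_i^l[\vb_j]=-s_i\pi_j^*$ for $i\le4$ and $g_5^l[\vb_j]=0$. By \eqref{eq:filter} the messages cancel.

\emph{The hidden directions $\vc_j$.} For ideal shifts, all $g_i^l$ vanish there. For learned shifts, the input of $\cQ$ in round $l$ has $\vc_0$-entry $\chi_i\zeta(1-\alpha)^l$ for $i\le4$, and zero for $i=5$. So in round $l$ worker $5$ adds no noise, and worker $i\le4$ adds $\xi_i\chi_i\sqrt\omega\,d_i^l\,\vc_{l+1}$, where
\begin{equation}\label{eq:d}
d_i^l=\|\pi_i^l-\tilde\pi_i^l\|,\qquad \tilde\pi_i^0=0,\qquad \tilde\pi_i^{l+1}=\tilde\pi_i^l+\alpha(\pi_i^l-\tilde\pi_i^l).
\end{equation}
Here we used $h_i^l[\vb]=s_i\tilde\pi_i^l$. Afterwards, the entry $h_i[\vc_{l+1}]$ is multiplied by $1-\alpha$ in every round. Since $d_1^l=d_2^l$ and $d_3^l=d_4^l$, the shifts cancel in the direction $\vc_{l+1}$ if $l$ is silent. They also cancel in the direction $\vc_0$. Consequently, $g_5^k$ vanishes in these directions, and for $i\le4$ and silent $l$,
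\begin{equation}\label{eq:gc}
g_i^k[\vc_0]=\chi_i\zeta(1-\alpha)^k,\qquad
g_i^k[\vc_{l+1}]=\begin{cases}0,&k\le l,\\ -\alpha\xi_i\chi_i\sqrt\omega\,d_i^l(1-\alpha)^{k-l-1},&k>l.\end{cases}
\end{equation}
The same formulas hold in the earlier rounds, so the messages cancel by \eqref{eq:filter}.
\end{proof}

By induction, every zero-respecting server satisfies
\begin{equation}\label{eq:respect}
x^k\perp\cH^k\qquad\text{for all }k\le K .
\end{equation}
This is the only restriction on the server used in the next two subsections. Since $r^K\le K$, it gives $\|x^K-x^*\|^2\ge\sum_{j=r^K+1}^Jq^{2j}\ge\frac12q^{2r^K}R_0^2$. By Jensen's inequality,
\begin{equation}\label{eq:dist}
\EE\|x^K-x^*\|^2\ge\frac{R_0^2}2\exp\Big(-2\ln\frac1q\cdot\EE r^K\Big).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:low_star}}
Suppose that worker $i$ leaks in round $k$, which is the $N$-th round of its phase, and let $r=r^k$. By the choice of $J$ and \eqref{eq:q},
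\[
\sum_{j=r+2}^J(\pi_j^*)^2\ge\frac{q^2(\pi_{r+1}^*)^2}{2(1-q^2)}\ge\frac{\sqrt\kappa}{48}(\pi_{r+1}^*)^2 .
\]
We have $g_i^l[\vb_j]=-s_i\pi_j^*$ for all $j\ge r+2$ and $l\le k$. So \eqref{eq:filter}, \eqref{eq:geom} and $k+1\ge N$ give
\[
\|p_i^k[\vb]\|\ge\frac{\kappa^{1/4}}{14}\min\{N,1/\lambda\}\,\pi_{r+1}^* .
\]
The left-hand side of \eqref{eq:leak} is at most $N\pi_{r+1}^*$. If $\kappa^{1/4}\ge14$, it follows that $N>\kappa^{1/4}/(14\lambda)$, and hence $r^K\le14\lambda K/\kappa^{1/4}$. If $\kappa^{1/4}<14$, counting $\cC$-coins gives $\EE r^K\le4\lambda K\le56\lambda K/\kappa^{1/4}$. Insert these bounds and \eqref{eq:q} into \eqref{eq:dist}.\qed

\subsection{Proof of Theorem~\ref{thm:low_diana}}
Let $H=(\omega/\lambda^2)^{1/3}$ and $\Lambda=1/(\alpha H)$. From $\omega\lambda\ge1$ and $\alpha\omega\le1$ we get
\begin{equation}\label{eq:H}
H\le\omega,\qquad \Lambda\ge1,\qquad \lambda/\Lambda\le1/H .
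\end{equation}
Also $\alpha\le\frac12$, so \eqref{eq:four} gives $(1-\alpha)^j\ge\frac14$ for $j\le1/\alpha$.

\begin{lemma}\label{lem:leaks}
If $\alpha K\ge1$, then each worker $i\le4$ leaks at most $291K/H$ times in expectation during the first $K$ rounds.
\end{lemma}
\begin{proof}
Fix $i$, and write $d_k$, $\pi^k$ and $\tilde\pi^k$ for $d_i^k$, $\pi_i^k$ and $\tilde\pi_i^k$.

\emph{Step 1: cutting time into intervals.} Let $W_k>0$ be the squared norm of the projection of $g_i^k$ onto the hidden directions $\vc_j$. Let $\iota_k$ be the indicator that round $k$ is silent. By \eqref{eq:gc},
\[
W_{k+1}=(1-\alpha)^2W_k+\iota_k\alpha^2\omega d_k^2=(1-\alpha)^2W_k(1+\iota_k\beta_k),\qquad
\beta_k=\frac{\alpha^2\omega d_k^2}{(1-\alpha)^2W_k}.
\]
The entries of $\pi^k$ and $\tilde\pi^k$ lie between $0$ and those of $\pi^*$, so $d_k\le\|\pi^*\|\le1$. Thus $W_{k+1}\le(1-\alpha)W_k+\alpha$. Since $W_0=\zeta^2\ge1$, this gives $W_K\le W_0$. Taking logarithms and using \eqref{eq:four},
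\[
\sum_{k<K}\ln(1+\iota_k\beta_k)\le-2K\ln(1-\alpha)\le4\alpha K\ln2 .
\]
The number $\beta_k$ is determined before the signs of round $k$ are drawn. Hence the $k$-th summand has conditional mean at least $\frac{\ln2}4\min\{1,\beta_k\}$, and $\EE\sum_{k<K}\min\{1,\beta_k\}\le16\alpha K$.

Split the rounds $0,\dots,K-1$ into consecutive intervals. Close an interval as soon as the sum of $\alpha+\min\{1,\beta_k\}$ over it reaches $1$, or the rounds run out. The number $U$ of intervals satisfies
\begin{equation}\label{eq:U}
\EE U\le1+17\alpha K\le18\alpha K .
\end{equation}

\emph{Step 2: the total force in an interval.} Fix an interval with first round $k_0$. Let $I$ be this interval without its last round, and let $W=W_{k_0}$. Then $|I|<1/\alpha$ and $\sum_{k\in I}\beta_k<1$. Hence $W_k\le eW$ on $I$, and $\alpha^2\omega\sum_{k\in I}d_k^2\le eW$. By the Cauchy--Schwarz inequality,
\[
\sum_{k\in I}d_k\le\sqrt{eW/(\alpha^3\omega)}.
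\]
Let $\Pi$ denote restriction to the indices $j>r^{k_0}+1$. We have $\Pi\tilde\pi^{k_0}=0$, so \eqref{eq:d} gives $\|\Pi\pi^k\|\le d_k+\alpha\sum_{l\in I}d_l$ for $k\in I$. On the other hand, the entries of $\pi^k$ are nonincreasing, so $\|\Pi\pi^k\|\ge\sqrt{r^k-r^{k_0}}\;\pi^k_{r^k+1}$. Summing over $I$,
\begin{equation}\label{eq:force}
\sum_{k\in I}\sqrt{r^k-r^{k_0}}\;\pi^k_{r^k+1}\le2\sqrt{eW/(\alpha^3\omega)}.
\end{equation}

\emph{Step 3: late leaks.} Let $\tau=\lceil1/\lambda\rceil$, and call $k\in I$ \emph{late} if $k\ge k_0+\tau$. By \eqref{eq:gc}, an entry of $g_i^l$ that contributes to $W$ never changes sign, and on $I$ it keeps at least a quarter of its size at time $k_0$. So \eqref{eq:filter} and \eqref{eq:geom} give $\|p_i^k[\vc]\|\ge\sqrt W/(8\lambda)$ in late rounds.

Suppose that worker $i$ leaks in $N\ge1$ late rounds. These belong to distinct phases, so their values of $r^k-r^{k_0}$ are at least $0,1,\dots,N-1$, respectively. Each of these phases with a positive value lies in $I$. By \eqref{eq:leak} and \eqref{eq:force},
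\[
\frac23(N-1)^{3/2}\le\sum_{j=0}^{N-1}\sqrt j\le\frac{16\sqrt e\,\lambda}{\sqrt{\alpha^3\omega}}=16\sqrt e\,\Lambda^{3/2}.
\]
Thus $N\le1+12\Lambda$. Including the last round of the interval, there are at most $14\Lambda$ leaks outside its first $\tau$ rounds.

\emph{Step 4: early leaks.} Divide the $K$ rounds into fixed consecutive slots of length $\tau$, the last of which may be shorter. Let $n_s$ be the number of rounds in slot $s$ in which the $\cC$-coin of worker $i$ equals $1$. It is binomial with mean at most $\lambda\tau\le2$, so $\EE\sum_sn_s^2\le3\lambda K$. The first $\tau$ rounds of an interval meet at most two slots, and $n_s\le\Lambda+n_s^2/\Lambda$. Hence all these initial rounds together contain at most $2U\Lambda+\sum_sn_s^2/\Lambda$ leaks.

By \eqref{eq:U} and \eqref{eq:H}, the expected total is at most $16\Lambda\cdot18\alpha K+3\lambda K/\Lambda\le291K/H$.
\end{proof}

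We now prove two bounds on the exponent in \eqref{eq:dist}. The $\cQ$-coins raise the counter at most $4K/\omega$ times in expectation. By \eqref{eq:filter} and \eqref{eq:gc}, we always have
\begin{equation}\label{eq:tag}
\|p_i^k[\vc]\|\ge4\omega(1-\alpha)^k,\qquad i\le4 .
\end{equation}

If $\alpha K\ge1$, Lemma~\ref{lem:leaks} and $H\le\omega$ give $\EE r^K\le1200K/H$. If $\alpha K<1$, the right-hand side of \eqref{eq:tag} is at least $\omega$. Each summand in \eqref{eq:leak} is at most $1$, so a phase that ends with a leak lasts more than $\omega$ rounds. Then $\EE r^K\le5K/\omega\le5K/H$. In both cases \eqref{eq:q} yields
\begin{equation}\label{eq:first}
\ln\frac1q\cdot\EE r^K\le\frac{3600K}{\sqrt\kappa\,H}.
\end{equation}

For the second bound, suppose that a leak raises the counter to $j$. We have $\pi_j^*\le q^j$ and $1-\alpha\ge e^{-1/\omega}$. So \eqref{eq:leak} and \eqref{eq:tag} give $Kq^j>4\omega e^{-K/\omega}$, which implies $j\ln\frac1q\le2K/\omega$. After the last leak, the counter grows only through the $\cQ$-coins. Since $\ln\frac1q\le\frac12$,
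\begin{equation}\label{eq:second}
\ln\frac1q\cdot\EE r^K\le\frac{4K}\omega .
\end{equation}
Finally, $H=2^{-2/3}\omega^{1/3}\delta^{-2/3}$. Inserting the smaller of \eqref{eq:first} and \eqref{eq:second} into \eqref{eq:dist} completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:rotation}}\label{sec:rotation}
We choose the orthonormal vectors so that \eqref{eq:respect} holds for the given server. This is the resisting rotation of \cite{carmon}, applied to all outcomes of the compressors at once. All rounds are now silent. Let $\Omega$ be the finite set of outcomes of the coins and signs in the first $K$ rounds, and let $d\ge2J+(K+1)(|\Omega|+1)$.

Choose $\vb_1$ arbitrarily. At stage $r=0,1,\dots,K$, the vectors $\va_1,\dots,\va_r$ and $\vb_1,\dots,\vb_{r+1}$ have been chosen. For every outcome, simulate the run for as long as the counter is at most $r$, treating each query as orthogonal to all vectors not yet chosen.

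This simulation does not require knowing those vectors. The coordinates of all workers' vectors along the $\va_j$, $\vb_j$ and $\vc_j$ are determined by the coordinates of the queries. The components orthogonal to this whole system are linear combinations of the corresponding components of the queries. By Lemma~\ref{lem:hidden}, the averages received before a query $x^k$ with $r^k\le r$ have no component along an unchosen vector. So all such queries are determined.

If $r<K$, choose orthonormal $\va_{r+1}$ and $\vb_{r+2}$ orthogonal to all these queries and to the earlier vectors. If $r=K$, choose all remaining vectors in the same way. The simulation at each stage extends the previous one, so at most $(K+1)|\Omega|$ queries ever occur, and the dimension suffices. For the resulting instance, the actual run coincides with the simulated one for every outcome, and \eqref{eq:respect} holds. The proofs of Theorems~\ref{thm:low_star} and \ref{thm:low_diana} now apply without change.\qed

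\end{document}
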